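\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Sequential Convex Programming Finds the Global Minimizer of Random Quadratic Programs with Linearly Many DC Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a global optimality theorem for sequential convex programming (SCP) with DC constraints. The problem is to find the point of least norm satisfying Gaussian indefinite quadratic equations and inequalities, whose number is proportional to the dimension $n$. Below an explicit curvature threshold, relaxed SCP with a Euclidean slack penalty converges to the unique global minimizer from every starting point in a fixed ball. It takes full steps and needs $O(\sqrt n\log(1/\varepsilon))$ iterations. On a large part of this range the semidefinite relaxation has a gap that does not vanish as $n\to\infty$. We also show that the factor $\sqrt n$ is unavoidable for the usual DC decompositions, and that it disappears when the constraints are convexified jointly.
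\end{abstract}

\section{Introduction}
Let $A_1,\dots,A_m$ be symmetric $n\times n$ matrices, let $\sigma>0$, and put
$F_i(x):=h_i+b_i^Tx+\frac{\sigma}{2}x^TA_ix$.
Given a partition $\{1,\dots,m\}=\cE\cup\cI$, we study the nonconvex program
\begin{equation}\label{P}
\left\{\begin{array}{cl}
\displaystyle\min_{x\in\R^n} & f(x):=\frac12\norm{x}^2\\
\textrm{s.t.} & F_i(x)=0,\quad i\in\cE,\\
& F_i(x)\le0,\quad i\in\cI.
\end{array}\right.\tag{P}
\end{equation}
Each $F_i$ is a difference of two convex (DC) functions. Deciding whether \eqref{P} is feasible is already NP-hard.

For such problems, Tran Dinh and Diehl \cite{TD} proposed to linearize only the concave parts of the constraints, to relax them by penalized slacks, and to take full steps. They tested the method on random instances with one indefinite quadratic constraint. Their paper is concerned with two matters: the kind of point that the method finds, and the cost of the conservatism of its subproblems. We settle both for Gaussian data with linearly many indefinite constraints. Suppose that
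\begin{equation}\label{regime}
\frac{|\cE|+|\cI|/2}{n}\to\alpha\in(0,1),\qquad
\sigma^2<\sigma_c^2:=\frac{(1-\alpha)^2(2+\alpha)}{2\alpha^3}.
\end{equation}
Then the following hold with probability exponentially close to one.
\begin{itemize}
\item With a Euclidean penalty on the slacks, the method converges linearly to the \emph{global} minimizer of \eqref{P}, from every point of an explicit ball (Theorem~\ref{th:main}).
\item For $\sigma$ above a much smaller threshold, the semidefinite relaxation misses the optimal value by a constant (Theorem~\ref{th:sdp}). There, SCP solves problems that the relaxation does not.
\item Convexifying the constraints one at a time in the usual way costs a factor of order exactly $\sqrt n$ in the iteration count (Theorems~\ref{th:main} and~\ref{th:lower}).
\end{itemize}

\subsection{Sequential convex programming}
The convergence theorem in \cite{TD} shows, under strong convexity and boundedness assumptions, that accumulation points are KKT points. The relaxed algorithm of that paper is now widely used as the penalty convex-concave procedure \cite{LB} and, for quadratic constraints, as feasible point pursuit \cite{FPP}. Later work on methods of this type gives convergence of the whole sequence for semi-algebraic data \cite{BP} and rules for updating the penalty \cite{Dol}. These results concern stationary points, which need not be globally optimal. In the experiments of \cite{FPP}, the method often solves random indefinite feasibility problems on which semidefinite relaxation with randomization fails. We know of no earlier theorem that accounts for such behaviour.

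\subsection{Random quadratic problems}
Burer and Ye \cite{BY} proved that the semidefinite relaxation of certain random quadratic programs is exact when the dimension exceeds a polynomial in the number of constraints. See \cite{WK} for related results with a fixed number of constraints.

The closest work with linearly many constraints is that of Montanari and Subag \cite{MS}, on Gaussian systems of equations on a sphere. They analyse gradient descent when the ratio of equations to unknowns is small. They also construct a message-passing and Hessian-based algorithm that finds approximate solutions in a range extending beyond ours. The formula for the optimal radius below is the replica-symmetric formula of that theory. What we add is control of the whole penalty landscape, with inequalities allowed. This gives exact global optimality for ordinary descent methods from arbitrary starting points.

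Our proof belongs to the theory of topological trivialization in spin glasses \cite{FL,BCNS}. The idea of strengthening a first-moment count so that it excludes \emph{approximate} critical points is taken from Huang and Sellke \cite{HS}. Concentration of regularized determinants is used as in \cite{BBM}. The versions needed here are proved below.

\subsection{Notation and definitions}
We write $\norm{\cdot}$ for the Euclidean and operator norms. Let $J(x)$ be the Jacobian of $F=(F_1,\dots,F_m)^T$, and let $A(\lambda):=\sum_i\lambda_iA_i$. A subscript $S$ selects the rows in $S$. For a symmetric matrix $A$, let $A^-\succeq0$ be the negative part in its spectral decomposition.

Let $K:=\{\lambda\in\R^m:\lambda_i\ge0\text{ for }i\in\cI\}$, and let $\Pi$ be the projection onto $K$. As in \cite{TD}, we split each equation into two inequalities. Thus the vector $g$ lists all the $F_i$, together with $-F_i$ for $i\in\cE$. The constraint violation is
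\[
P(x):=\norm{[g(x)]_+}=\norm{\Pi F(x)}=\max\{\lambda^TF(x):\lambda\in K,\ \norm\lambda\le1\}.
\]
A function $\Phi$ is $\varrho$-weakly convex if $\Phi+\frac\varrho2\norm\cdot^2$ is convex. In that case $\partial\Phi(x):=\partial(\Phi+\frac\varrho2\norm\cdot^2)(x)-\varrho x$.

\subsection{Optimality condition}
Given $R,\mu>0$, put $\Omega:=\{x:\norm x\le R\}$ and
\[
\Phi(x):=f(x)+\mu P(x)\quad(x\in\Omega),\qquad \Phi(x):=+\infty\quad(x\notin\Omega).
\]
On $\Omega$ this is a maximum of quadratics. It is weakly convex with $\varrho=\mu\sigma\max_{\norm\lambda=1}\norm{A(\lambda)}$. By the rule for subgradients of a maximum, $\tau\in\partial\Phi(x)$ if and only if
\begin{equation}\label{opt}
\tau=(1+\kappa)x+J(x)^T\lambda,\qquad
\lambda\in\arg\max\{\tilde\lambda^TF(x):\tilde\lambda\in K,\ \norm{\tilde\lambda}\le\mu\},
\end{equation}
for some $\kappa\ge0$ that vanishes when $\norm x<R$. If $P(x)>0$, then $\lambda=\mu\Pi F(x)/P(x)$. If $P(x)=0$, then $\lambda_iF_i(x)=0$ for all $i$.

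Section~\ref{sec:model} introduces the random model and Section~\ref{sec:alg} the algorithm. Section~\ref{sec:land} locates all approximately stationary points, and Section~\ref{sec:conv} deduces global convergence. Section~\ref{sec:comp} compares the method with semidefinite relaxation and with joint convexification.

\section{The random model}\label{sec:model}
All data are independent, with $h_i\sim N(0,1/n)$ and $b_i\sim N(0,I/n)$. The $A_i$ belong to the Gaussian orthogonal ensemble (GOE): the entries $(A_i)_{jl}$, $j\le l$, are independent, centred and Gaussian with variance $(1+\delta_{jl})/n$. Other positive variances reduce to these by scaling $x$ and $F$ and changing $\sigma$. We assume \eqref{regime} throughout, so $F$ and $g$ have at most $2n$ components for large $n$.

We have $\E F_i(x)F_i(y)=\xi(x^Ty)/n$, where $\xi(q):=1+q+\sigma^2q^2/2$. Define
\[
r(q):=\frac{q\xi'(q)}{\xi(q)},\qquad t(q):=\frac{\sigma^2q}{\xi'(q)}.
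\]
Both functions increase strictly from $0$. Let $q_*$ solve $r(q_*)=\alpha$, and put
\[
t_*:=t(q_*),\qquad \ell_*:=\frac{\sqrt{t_*}}{\sigma(1-\alpha+t_*)}.
\]
With $y=\sigma^2q_*=t_*/(1-t_*)$, the equation for $q_*$ becomes
\[
\sigma^2=y\,[1-\alpha+(1-\alpha/2)y]/\alpha .
\]
Thus $t_*$ increases with $\sigma$, and $\sigma<\sigma_c$ is equivalent to $t_*<1-\alpha$. We can therefore fix $R$ such that
\begin{equation}\label{radius}
q_*<R^2,\qquad r(R^2)+t(R^2)<1 .
\end{equation}
The second condition reads $\frac32\sigma^2R^4+\sigma^4R^6<1$.

Let $\sigma_s$ be the value of $\sigma$ at which $t_*=(1-\sqrt\alpha)^2$. Above it the semidefinite relaxation will fail. The two thresholds are far apart, as the following rounded values show.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
$\alpha$ & 0.1 & 0.25 & 0.5 & 0.9\\\hline
$\sigma_s^2$ & 15.2 & 1.39 & 0.107 & 0.00030\\\hline
$\sigma_c^2$ & 850.5 & 40.5 & 2.5 & 0.0199\\\hline
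\end{tabular}
\end{center}

The letters $c,C$ denote positive constants that do not depend on $n$. An event holds \emph{with high probability} if its probability is at least $1-e^{-cn}$ for large $n$. We use Gaussian concentration for Lipschitz functions and the standard tail bounds for extreme singular values and eigenvalues of Gaussian matrices \cite{DS}. Together with a net argument, they show that with high probability
\begin{equation}\label{good}
\begin{gathered}
\norm{F(0)}+\norm{J(0)}+\max_{\norm\lambda=1}\norm{A(\lambda)}\le C,\\
P(0)\ge\tfrac12\sqrt\alpha,\qquad \norm{J(0)^T\Pi F(0)}\ge\tfrac12P(0).
\end{gathered}
\end{equation}
The last bound uses the independence of $J(0)$ and $F(0)$. On this event, $F$ and $J$ are bounded and Lipschitz on bounded sets, with constants independent of $n$.

\section{The relaxed SCP algorithm}\label{sec:alg}
Write $g_j=u_j-v_j$, where $u_j,v_j$ are convex and $\nabla v_j$ is $L$-Lipschitz on $\Omega$, with $L$ independent of $n$. The standard example is the \emph{spectral decomposition}: if $g_j=\pm F_i$, then $v_j(x)=\frac\sigma2x^T(\pm A_i)^-x$. By \eqref{good} it has $L\le C$.

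\begin{algorithm}\label{alg}
\emph{Initialization:} Choose any $x^0\in\Omega$ and fix $\mu>0$.

\noindent\emph{Iteration $k$:} Let $(x^{k+1},s^{k+1})$ solve the convex problem
\[
\left\{\begin{array}{cl}
\displaystyle\min_{x\in\Omega,\ s\ge0} & f(x)+\mu\norm s\\
\textrm{s.t.} & u_j(x)-v_j(x^k)-\nabla v_j(x^k)^T(x-x^k)\le s_j\quad\text{for all }j.
\end{array}\right.
\]
\end{algorithm}

This is Algorithm~2 of \cite{TD} with the Euclidean norm of the slack in place of its $\ell_1$ norm. We return to the $\ell_1$ norm in Corollary~\ref{cor}. Let
\[
D_j(x):=v_j(x)-v_j(x^k)-\nabla v_j(x^k)^T(x-x^k)\in\bigl[0,\tfrac L2\norm{x-x^k}^2\bigr].
\]
Then $x^{k+1}$ minimizes the convex function $M_k:=f+\mu\norm{[g+D]_+}$ over $\Omega$, and
\begin{equation}\label{sandwich}
\Phi\le M_k\le\Phi+\tfrac12\mu L\sqrt{2n}\,\norm{\cdot-x^k}^2\quad\text{on }\Omega .
\end{equation}

The next two lemmas are deterministic. In both, $\Phi$ may be any function that is continuous and $\varrho$-weakly convex on $\Omega$ and infinite elsewhere, and $\Phi^*:=\min\Phi$.

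\begin{lemma}\label{le:PL}
Suppose there are $\gamma,\delta'>0$ such that, whenever $\tau\in\partial\Phi(x)$ and $\norm\tau<\delta'$,
\begin{equation}\label{growth}
\Phi(y)\ge\Phi(x)+\tau^T(y-x)+\tfrac\gamma2\norm{y-x}^2\quad\text{for all $y$ near $x$.}
\end{equation}
Then $\Phi$ has a unique minimizer $x^*$, and for all $x\in\Omega$ and $\tau\in\partial\Phi(x)$,
\begin{equation}\label{PL}
\Phi(x)-\Phi^*\le C_1\norm\tau^2,\qquad \norm{x-x^*}^2\le C_1(\Phi(x)-\Phi^*).
\end{equation}
The constant $C_1$ depends only on $\gamma$, $\delta'$, $R$ and an upper bound for $\max_\Omega\Phi-\Phi^*$.
\end{lemma}

\begin{proof}
Fix $\tau$ with $\norm\tau<\delta'$. A Moreau envelope of $\Phi-\tau^T(\cdot)$ with small parameter is coercive and $C^1$. Its critical points are the $x$ with $\tau\in\partial\Phi(x)$. By \eqref{growth} and the continuity of the proximal map, each is a strict local minimizer of the envelope. Courant's mountain pass theorem \cite[Theorem II.1.1]{St} states that a coercive $C^1$ function on $\R^n$ with two strict local minimizers has a critical point that is not a local minimizer. Hence there is exactly one such point $x(\tau)$. It is the unique global minimizer of $\Phi-\tau^T(\cdot)$, and so it depends continuously on $\tau$.

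For $\tau'$ near $\tau$, add \eqref{growth} at $y=x(\tau')$ to the inequality expressing the minimality of $x(\tau')$. This gives $\norm{x(\tau')-x(\tau)}\le\frac2\gamma\norm{\tau'-\tau}$. Since this holds at every $\tau$, the map $x(\cdot)$ is $\frac2\gamma$-Lipschitz on the ball $\norm\tau<\delta'$. With $x^*:=x(0)$ we obtain
\[
\Phi(x(\tau))-\Phi^*\le\tau^T(x(\tau)-x^*)\le\tfrac2\gamma\norm\tau^2 .
\]
For $\norm\tau\ge\delta'$, the first inequality in \eqref{PL} follows from the boundedness of $\Phi$ on $\Omega$.

Finally, given $x\in\Omega$, take $\tau=\vartheta(x-x^*)$ with $\vartheta=\min\{\gamma/4,\delta'/(4R)\}$. Then
\[
\Phi(x)\ge\Phi(x(\tau))+\tau^T(x-x(\tau))\ge\Phi^*+\tau^T(x-x^*)-\tfrac2\gamma\norm\tau^2\ge\Phi^*+\tfrac\vartheta2\norm{x-x^*}^2.\qedhere
\]
\end{proof}

The following estimate is the usual passage from an inequality like \eqref{PL} to linear convergence (compare \cite{DL}).

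\begin{lemma}\label{le:rate}
Let $x\in\Omega$ and $\Lambda>2\varrho$, and suppose that the first inequality in \eqref{PL} holds on $\{\Phi\le\Phi(x)\}$. If $\Phi\le M\le\Phi+\frac\Lambda2\norm{\cdot-x}^2$ on $\Omega$ and $x^+$ minimizes $M$ over $\Omega$, then
\[
\Phi(x^+)-\Phi^*\le\Bigl(1+\frac1{4C_1\Lambda+2}\Bigr)^{-1}(\Phi(x)-\Phi^*).
\]
\end{lemma}

\begin{proof}
Let $y$ minimize $\Phi+\frac\Lambda2\norm{\cdot-x}^2$, with minimum value $E$. Then $\Phi(x^+)\le E$ and $\tau:=\Lambda(x-y)\in\partial\Phi(y)$. Strong convexity gives $\Phi(x)\ge E+\norm\tau^2/(4\Lambda)$, while \eqref{PL} gives $E-\Phi^*\le(C_1+\frac1{2\Lambda})\norm\tau^2$. Eliminating $\norm\tau^2$ proves the claim.
\end{proof}

\section{Approximately stationary points}\label{sec:land}
We call $(x,\omega,\nu,p,S)$ a \emph{$\delta$-critical tuple} if $\cE\subseteq S\subseteq\{1,\dots,m\}$, $\omega\in K$ is a unit vector supported in $S$, $\nu,p\ge0$, and
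\[
\norm{\nu x+J(x)^T\omega}\le\delta,\qquad \norm{F_S(x)-p\,\omega_S}\le\delta,\qquad F_i(x)\le0\quad(i\notin S).
\]
Its normalized parameters are
\[
q:=\norm x^2,\qquad \beta:=|S|/n,\qquad a:=\nu\sqrt{q/\xi'(q)},\qquad \rho:=p/\sqrt{q\xi'(q)}.
\]
We abbreviate $r=r(q)$ and $t=t(q)$. The aim of this section is to show that all such tuples lie near one explicit curve. We first bound the determinant of the KKT matrix, which need not be definite in any sense.

\begin{lemma}\label{le:det}
Let $1\le l\le2n$, $\beta=l/n$, $t\in[0,1]$, $a,\rho\ge0$, and
\[
M=\begin{pmatrix}aI+\sqrt t\,W&Z^T\\ Z&-\rho I\end{pmatrix}.
\]
Here $W$ is an $(n-1)\times(n-1)$ GOE matrix with off-diagonal variance $1/n$, and $Z$ is an independent $l\times(n-1)$ matrix of independent $N(0,1/n)$ entries. For $\eta\in(0,1)$ and $n\ge n_0(\eta)$, with probability at least $1-e^{-c\eta^4n^2}$,
\begin{equation}\label{det}
\frac1n\log|\det(M+\mathrm i\eta)|\le-1+\max_{|w|=1}\Bigl\{\re\bigl(aw-\tfrac t2w^2\bigr)+\beta\log(|\rho+w|+2\eta)\Bigr\}+4\eta .
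\end{equation}
\end{lemma}

\begin{proof}
Put $\pi(\zeta):=\E\det(M+\zeta)$. In the expansion of the determinant, a permutation with a cycle of length at least three contributes zero to the mean. The remaining permutations are matchings. Count those with $j$ pairs inside the first block and $j'$ pairs between the blocks, and write $j''=n-1-2j-j'\ge0$. This gives
\begin{align*}
\pi(\zeta)&=\sum_{j,j'}\frac{(n-1)!}{2^j\,j!\,j''!}\binom l{j'}\Bigl(-\frac tn\Bigr)^j\Bigl(-\frac1n\Bigr)^{j'}(a+\zeta)^{j''}(\zeta-\rho)^{l-j'}\\
&=(-1)^l\frac{n!}{n^n}\,[w^{n-1}]\Bigl\{e^{n((a+\zeta)w-tw^2/2)}(\rho-\zeta+w)^l\Bigr\},
\end{align*}
where $[w^{n-1}]$ extracts a Taylor coefficient. By Cauchy's estimate on $|w|=1$ and Stirling's formula, for $|\zeta|\le2\eta$ the number $\frac1n\log|\pi(\zeta)|$ is at most the right side of \eqref{det} with $4\eta$ replaced by $2\eta+o(1)$.

We now pass from the mean of the determinant to the mean of its logarithm. For $\im\zeta>0$ let $X(\zeta):=\sum_j\log(\lambda_j(M)+\zeta)$, with the principal branch. Since $dX=\tr((M+\zeta)^{-1}dM)$, the function $X(\zeta)$ is $\sqrt6/\im\zeta$-Lipschitz in the underlying standard Gaussian variables. The function $\psi:=\E\re X$ is harmonic in the upper half-plane, and Gaussian concentration gives
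\[
\log|\pi(\zeta)|\le\log\E e^{\re X(\zeta)}\le\psi(\zeta)+3/(\im\zeta)^2.
\]
For a sufficiently large absolute constant $y_0>1$, it also gives $\E|e^{X-\E X}-1|\le\frac12$ at $\zeta=\mathrm iy_0$. Hence $\log|\pi(\mathrm iy_0)|\ge\psi(\mathrm iy_0)-1$.

Consider the disc with centre $\mathrm iy_0$ and radius $y_0-\eta/2$. On it, $\chi:=\psi+12/\eta^2-\log|\pi|$ is nonnegative and superharmonic. So the mean of $\chi$ over this disc is at most $\chi(\mathrm iy_0)\le13/\eta^2$. The disc contains the disc $\Delta$ with centre $\mathrm i\eta$ and radius $\eta/2$, and therefore the mean of $\chi$ over $\Delta$ is at most $C/\eta^4$. As $\psi$ is harmonic,
\[
\psi(\mathrm i\eta)\le\max_\Delta\log|\pi|+C/\eta^4 .
\]
Finally, $\re X(\mathrm i\eta)$ exceeds $\psi(\mathrm i\eta)+\eta n$ with probability at most $e^{-\eta^4n^2/12}$.
\end{proof}

\begin{proposition}\label{pr:land}
For every $q_0\in(0,R^2)$ and $\varepsilon>0$ there is $\delta>0$ such that, with high probability, every $\delta$-critical tuple with $q_0\le q\le R^2$ satisfies
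\begin{itemize}
\item[(a)] $|\beta-\alpha|\le\varepsilon$, \quad $|\rho-(\sqrt{\alpha/r}-1)|\le\varepsilon$, \quad $|a-(1+t-\sqrt{\alpha r})|\le\varepsilon$;
\item[(b)] $d^TA(\omega)d\ge-(2\sqrt{1-\alpha}+\varepsilon)\norm d^2$ for all $d\in\ker J_S(x)$.
\end{itemize}
\end{proposition}

\begin{proof}
We show that each tuple is surrounded by a set of approximate solutions of definite volume, and then bound the expected volume of all approximate solutions. Let $\eta>0$ be small and put $\delta=\eta^4$. The constants $C$ below may depend on $q_0$ but not on $\eta$, and $n$ is large in terms of $\eta$.

\medskip\noindent\emph{Step 1: Normalization.}
On the event \eqref{good}, the parameters $(q,a,\rho)$ of all tuples lie in a fixed compact set. Replace them by the nearest point of a finite $\eta^4$-net of this set. Fix this net point and the set $S$, and write $l=|S|$. Put $G(z):=F(\sqrt q\,z)/\sqrt{q\xi'(q)}$, and for $y=(z,\omega)\in\R^n\times\R^S$ define
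\[
\Psi(y):=\bigl(az+G_S'(z)^T\omega,\ G_S(z)-\rho\omega\bigr),\qquad
\Psi'(y)=\begin{pmatrix}aI+\sqrt t\,A(\omega)&G_S'(z)^T\\ G_S'(z)&-\rho I\end{pmatrix}.
\]
A tuple assigned to these parameters gives a pair of unit vectors $y_0=(z_0,\omega_0)$, with $z_0=x/\norm x$, such that
\[
\norm{\Psi(y_0)}\le C\eta^4,\qquad \norm{[G_{S^c}(z_0)]_+}\le C\eta^4,\qquad (\omega_0)_{S\cap\cI}\ge0 .
\]

For a fixed pair of unit vectors $y=(z,\omega)$, delete from $\Psi'(y)$ the row and column in the direction $z$. What remains has the law of $M$ in Lemma~\ref{le:det}. Indeed, $G'(z)$ depends on each $A_i$ only through $A_iz$, which is independent of the compression of $A_i$ to $z^\perp$. By Schur's formula and \eqref{good}, restoring the row and column multiplies $|\det(M+\mathrm i\eta)|$ by at most $C/\eta$.

Moreover, $\log|\det(\Psi'(y)+\mathrm i\eta)|$ is $Cn/\eta$-Lipschitz in $y$. We take a union bound over a $1/n$-net of pairs $y$, over all sets $S$ and over the parameter net. These are $e^{O(n\log n)}$ choices in all. Thus, with high probability, \eqref{det} holds for all the matrices $\Psi'(y_0)$ at once, with $5\eta$ in place of $4\eta$. Let $\mathcal G$ be the intersection of this event with \eqref{good}.

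\medskip\noindent\emph{Step 2: The volume around a tuple.}
Let $B$ be the ball of radius $\eta^3$ about the origin of $\R^{n+l}$. Put $T:=(\Psi'(y_0)^2+\eta^2I)^{1/2}$ and $Y:=y_0+T^{-1}B$. Then
\begin{equation}\label{vol}
\vol Y=\vol B\,/\,|\det(\Psi'(y_0)+\mathrm i\eta)| .
\end{equation}
Every $y\in Y$ is within $\eta^2$ of $y_0$, and $\norm{\Psi'(y_0)(y-y_0)}\le\eta^3$. On $\mathcal G$, Taylor's formula therefore shows that $Y$ lies in the set $U$ of all $y=(z,\omega)$ with
\begin{gather*}
|\norm z-1|\le\eta^2,\qquad |\norm\omega-1|\le\eta^2,\qquad \norm{[-\omega_{S\cap\cI}]_+}\le\eta^2,\\
\norm{\Psi(y)}\le\eta^3(1+C\eta),\qquad \norm{[G_{S^c}(z)]_+}\le C\eta^2 .
\end{gather*}

\medskip\noindent\emph{Step 3: The expected volume of $U$.}
The first three conditions are deterministic. The admissible $z$ have volume at most $(2\pi e/n)^{n/2}e^{C\eta n}$. The indicator of the admissible $\omega$ is at most
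\[
\exp\Bigl(\tfrac l2\bigl((1+\eta^2)^2-\norm\omega^2\bigr)+n\eta^2-n\eta^{-2}\norm{[-\omega_{S\cap\cI}]_+}^2\Bigr).
\]
Integrating coordinate by coordinate, their volume is at most $(2\pi e/l)^{l/2}2^{-|S\cap\cI|}e^{C\eta n}$. The last condition is independent of $\Psi(y)$. By Markov's inequality for $\exp(-n\eta^{-2}\norm{[G_{S^c}(z)]_+}^2)$, its probability is at most $2^{-|S^c|}e^{C\eta n}$.

Suppose first that $\norm z=\norm\omega=1$. Then $\Psi(y)$ is Gaussian with mean $(az,-\rho\omega)$ and splits into three independent parts:
\begin{itemize}
\item the components of $G_S'(z)^T\omega$ in $z^\perp$, which have variance $1/n$;
\item the components of $G_S(z)$ in $\omega^\perp$, which have variance $1/(rn)$;
\item the pair $(\omega^TG_S'(z)z,\ \omega^TG_S(z))$, which has covariance $\frac1n\left(\begin{smallmatrix}1+t&1\\1&1/r\end{smallmatrix}\right)$.
\end{itemize}
With $V:=1+t-r>0$, the density of $\Psi(y)$ at zero is thus
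\[
\Bigl(\frac n{2\pi}\Bigr)^{(n+l)/2}r^{l/2}V^{-1/2}\exp\Bigl(-\frac n2\Bigl[r\rho^2+\frac{(a+r\rho)^2}V\Bigr]\Bigr).
\]
For general $y$ the same splitting holds, with means and covariances that depend smoothly on $\norm z$ and $\norm\omega$. Hence, for all admissible $y$, the density on $(1+C\eta)B$ is at most $e^{C\eta n}$ times this value. Since $|S\cap\cI|+|S^c|=|\cI|$, Fubini's theorem gives
\begin{equation}\label{Evol}
\frac{\E\vol U}{\vol B}\le2^{-|\cI|}\exp n\Bigl[\frac12+\frac\beta2\Bigl(1+\log\frac r\beta\Bigr)-\frac{r\rho^2}2-\frac{(a+r\rho)^2}{2V}+C\eta\Bigr].
\end{equation}

\medskip\noindent\emph{Step 4: Proof of (a).}
In \eqref{det} write $w=e^{\mathrm i\theta}$, and use the tangent bound
\[
\beta\log X\le\tfrac\beta2\log\tfrac\beta r+\sqrt{\beta r}\,X-\beta\qquad(X>0).
\]
Up to $C\eta$, the exponents in \eqref{det} and \eqref{Evol} then add up to at most the maximum over $\theta$ of
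\[
-\frac12-\frac\beta2+\frac t2+a\cos\theta-t\cos^2\theta+\sqrt{\beta r}\,|\rho+w|-\frac{r\rho^2}2-\frac{(a+r\rho)^2}{2V}.
\]
Use $|\rho+w|^2=1+\rho^2+2\rho\cos\theta$ and complete two squares. The maximum equals $-\frac12\Gamma$, where
\begin{equation}\label{Gamma}
\Gamma:=\min_\theta\Bigl\{(1-r-t)\sin^2\theta+\frac{(a+r\rho-V\cos\theta)^2}V+\bigl(\sqrt r\,|\rho+e^{\mathrm i\theta}|-\sqrt\beta\bigr)^2\Bigr\}.
\end{equation}
By \eqref{vol} and Markov's inequality, the probability that $\mathcal G$ holds and some tuple is assigned to the given parameters and set $S$ is at most $2^{-|\cI|}e^{-n\Gamma/2+C\eta n}$. There are $\binom{|\cI|}{l-|\cE|}$ sets $S$ of size $l$. By Hoeffding's inequality, the total over these sets is at most
\begin{equation}\label{total}
\exp n\bigl[-\tfrac12\Gamma-(\beta-\alpha)^2+C\eta\bigr].
\end{equation}

By \eqref{radius} we have $1-r-t>0$, so $\Gamma\ge0$. Since $a+r\rho\ge0$, the expression in \eqref{Gamma} cannot vanish at $\theta=\pi$. Hence $\Gamma=0$ exactly when $a+r\rho=V$ and $\sqrt r(1+\rho)=\sqrt\beta$. Together with $\beta=\alpha$, these are the relations in (a) with $\varepsilon=0$.

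By continuity and compactness, $\frac12\Gamma+(\beta-\alpha)^2$ is bounded away from zero on the parameters that violate (a). Choose $\eta$ small, and sum \eqref{total} over $l$ and the finite net. This proves (a).

\medskip\noindent\emph{Step 5: Proof of (b).}
Apply (a) with a small tolerance $\varepsilon_1\le\varepsilon$. We may then assume that $|\beta-\alpha|\le\varepsilon_1$ and, since $r<1$, that $a\ge(1-\sqrt\alpha)/2$.

For $y=(z,\omega)$, let $Z_y:z^\perp\to\omega^\perp$ be the compression of $G_S'(z)$. Let $W_y$ be the compression of $A(\omega/\norm\omega)$ to $z^\perp$. Rotating $\R^S$ so that $\omega$ is a coordinate direction shows that $Z_y$, $W_y$ and $(\Psi(y),G_{S^c}(z))$ are independent. Let $\mathcal H_y$ be the event that
\[
\sigma_{\min}(Z_y^T)\ge\tfrac14(1-\sqrt\alpha),\qquad W_y\succeq-(2\sqrt{1-\alpha}+\varepsilon/2)I\ \text{ on }\ker Z_y .
\]
The kernel has dimension $n-l$. So, for $\varepsilon_1$ small, the Gaussian tail bounds show that $\mathcal H_y$ fails with probability at most $e^{-c_1n}$, where $c_1>0$ does not depend on $\eta$.

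Suppose that $\mathcal H_y$ holds at some $y\in Y$, and let $d\in\ker J_S(x)$ be a unit vector. Then $\norm{G_S'(z)d}\le C\eta^2$. The first block of $\Psi(y)$ now gives $|z^Td|\le C\eta^2$. Thus $d$ is within $C\eta^2$ of $\ker Z_y$, and (b) follows if $\eta$ is small.

Consequently, for a tuple violating (b), the event $\mathcal H_y$ fails at every $y\in Y$. We may add this condition to the definition of $U$. By independence, \eqref{total} gains a factor $e^{-c_1n}$ and becomes at most $e^{-(c_1-C\eta)n}$. Choosing $\eta$ small and summing again proves (b).
\end{proof}

\section{Global convergence}\label{sec:conv}
We now verify the hypothesis of Lemma~\ref{le:PL}.

\begin{lemma}\label{le:growth}
Fix $\mu\ge R/(1-\alpha)$. There are $\gamma,\delta'>0$ such that the following holds with high probability. Whenever $\tau\in\partial\Phi(x)$ and $\norm\tau<\delta'$, the point $x$ is feasible for \eqref{P} and \eqref{growth} holds. Moreover, for any prescribed $\varepsilon'>0$, the number $\delta'$ can be chosen so that $|\norm x^2-q_*|\le\varepsilon'$.
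\end{lemma}

\begin{proof}
Represent $\tau$ as in \eqref{opt}.

\medskip\noindent\emph{Step 1: Reduction to a critical tuple.} This step is valid for every fixed $\mu>0$. Let $q_0$ be small and suppose that $\norm x^2<q_0$. By \eqref{good}, $P(x)\ge\sqrt\alpha/4$, and $\lambda/\mu$ is within $C\sqrt{q_0}$ of $\Pi F(0)/P(0)$. Hence $\norm\tau\ge\mu/4-\sqrt{q_0}\ge\mu/8$, which is impossible for small $\delta'$.

Therefore $\norm x^2\ge q_0$, and \eqref{opt} gives $\norm\lambda\ge(\sqrt{q_0}-\delta')/C$. Put
\[
\omega=\frac\lambda{\norm\lambda},\qquad \nu=\frac{1+\kappa}{\norm\lambda},\qquad p=P(x),\qquad S=\cE\cup\{i\in\cI:\lambda_i>0\}.
\]
The description of $\lambda$ after \eqref{opt} shows that $F_S(x)=p\,\omega_S$ and $F_i(x)\le0$ for $i\notin S$. So this tuple is $\delta$-critical once $\delta'$ is small, and Proposition~\ref{pr:land} applies with an arbitrarily small $\varepsilon$.

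\medskip\noindent\emph{Step 2: Feasibility.} Since $\rho\ge0$, part (a) gives $r\le\alpha+O(\varepsilon)$. Hence $q\le q_*+O(\varepsilon)<R^2$ and $\kappa=0$. It also gives $a\ge1-\alpha-O(\varepsilon)$, so
\[
\frac1{\norm\lambda}=\nu=a\sqrt{\frac{\xi'(q)}q}>\frac{1-\alpha}R\ge\frac1\mu .
\]
Thus $\norm\lambda<\mu$, which forces $P(x)=0$. Now $\rho=0$, and part (a) yields $q=q_*+O(\varepsilon)$ and $\norm\lambda=\ell_*+O(\varepsilon)$.

\medskip\noindent\emph{Step 3: Growth.} Let $Q:=I+\sigma A(\lambda)$. By part (b), the least eigenvalue of $Q$ on $\ker J_S(x)$ is at least
\begin{equation}\label{gap}
1-2\sigma\ell_*\sqrt{1-\alpha}-O(\varepsilon)=\frac{(\sqrt{1-\alpha}-\sqrt{t_*})^2}{1-\alpha+t_*}-O(\varepsilon).
\end{equation}
This is at least $3\gamma$ for a constant $\gamma>0$, because $t_*<1-\alpha$. By Finsler's lemma, $Q+NJ_S(x)^TJ_S(x)\succeq2\gamma I$ for some finite $N>0$.

We have $\norm\lambda<\mu$, and $\lambda_i>0$ on $S\cap\cI$. So all small perturbations of $\lambda$ supported in $S$ remain in $K$ and have norm at most $\mu$. It follows that $\mu P(y)\ge\lambda^TF(y)+\vartheta\norm{F_S(y)}$ for all $y$, with some $\vartheta>0$. For $d=y-x$ small, $\vartheta\norm{F_S(y)}\ge\frac N2\norm{F_S(y)}^2$, since $F_S(x)=0$. Hence
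\[
\Phi(y)\ge\Phi(x)+\tau^Td+\tfrac12d^TQd+\tfrac N2\norm{J_S(x)d}^2+o(\norm d^2).
\]
This proves \eqref{growth}. The numbers $N$ and $\vartheta$ affect only the size of the neighbourhood, which plays no role in Lemma~\ref{le:PL}.
\end{proof}

\begin{theorem}\label{th:main}
Assume \eqref{regime} and \eqref{radius}, and fix $\mu\ge R/(1-\alpha)$ and $L$. With high probability the following statements hold.
\begin{itemize}
\item[(i)] Problem \eqref{P} is feasible and has a unique global minimizer $x^*$ over $\R^n$. The penalty function $\Phi$ has no other stationary point and satisfies \eqref{PL} with $C_1$ independent of $n$.
\item[(ii)] For every DC decomposition as in Section~\ref{sec:alg} and every $x^0\in\Omega$, Algorithm~\ref{alg} satisfies
\[
\norm{x^k-x^*}\le C\exp(-ck/\sqrt n)\qquad\text{for all }k\ge0 .
\]
\end{itemize}
Moreover, $\norm{x^*}^2\to q_*$ in probability.
\end{theorem}

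\begin{proof}
By Lemmas~\ref{le:PL} and~\ref{le:growth}, $\Phi$ has a unique minimizer $x^*$, this point is feasible, and \eqref{PL} holds. In particular, there is no other stationary point. On feasible points of $\Omega$ we have $\Phi=f$, and outside $\Omega$ we have $f>f(x^*)$. So $x^*$ is the unique solution of \eqref{P}. The limit of $\norm{x^*}^2$ is given by Lemma~\ref{le:growth}.

For (ii), apply Lemma~\ref{le:rate} to \eqref{sandwich} with $\Lambda=C\sqrt n$. Then use the second inequality in \eqref{PL}.
\end{proof}

The same analysis covers the original $\ell_1$ algorithm from every nearly feasible starting point.

\begin{corollary}\label{cor}
There are $\delta_1,\mu_1>0$ with the following property. Fix $\mu\ge\mu_1$ and replace $\norm s$ by $\norm s_1$ in Algorithm~\ref{alg}. With high probability, every run with $x^0\in\Omega$ and $\norm{[g(x^0)]_+}_1\le\delta_1$ satisfies $\norm{x^k-x^*}\le Ce^{-ck/n}$.
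\end{corollary}

\begin{proof}
Define $\Phi$ with the parameter $\mu_0=R/(1-\alpha)$. Take $q_0,\delta,\delta'$ from the proof of Lemma~\ref{le:growth}, with $\delta<\sqrt\alpha/4$. Set $\delta_1=\delta/2$ and $\mu_1=\max\{\mu_0,R^2/\delta\}$, and let $\Phi_1:=f+\mu\norm{[g]_+}_1$ on $\Omega$. Then $\Phi_1\ge\Phi$, with equality at feasible points.

On the set $\{\Phi_1\le\Phi_1(x^0)\}$ we have $P\le\delta$, and hence $\norm x^2\ge q_0$. A subgradient $\tau$ of $\Phi_1$ has the form \eqref{opt}, with the bound $\mu$ imposed on the $\ell_\infty$ norm of the multiplier. If $\norm\tau<\delta'$, the construction in Step~1 of Lemma~\ref{le:growth} gives a $\delta$-critical tuple with $p=0$, because $\norm{F_S(x)}\le P(x)\le\delta$. Step~2 then gives $\norm\lambda<\mu_0$. So no multiplier reaches its bound, $x$ is feasible, and $\tau\in\partial\Phi(x)$.

Thus $\Phi_1$ inherits \eqref{PL} on this sublevel set; for $\norm\tau\ge\delta'$, use that $\Phi_1$ is bounded there. Lemma~\ref{le:rate} applies with $\Lambda=Cn$.
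\end{proof}

\begin{remark}
At $\sigma=\sigma_c$, the main term in \eqref{gap} vanishes, and so does the coefficient $1-r-t$ in \eqref{Gamma} at $q=q_*$. This suggests that $\sigma_c$ is the true limit of this landscape structure. We prove nothing for $\sigma\ge\sigma_c$.
\end{remark}

\section{Comparison with other convexifications}\label{sec:comp}
\subsection{Semidefinite relaxation}
The semidefinite relaxation of \eq\eqref{P} minimizes $\frac12\tr X$ over $X\succeq xx^T$, with each $x^TA_ix$ in the constraints replaced by $\tr(A_iX)$. Denote its value by $f_{\rm SDP}$.

\begin{theorem}\label{th:sdp}
If $\sigma_s<\sigma<\sigma_c$, there is $c>0$ such that $f_{\rm SDP}\le f(x^*)-c$ with high probability.
\end{theorem}

\begin{proof}
The condition $t_*>(1-\sqrt\alpha)^2$ is equivalent to $2\sigma\ell_*>1$. Fix numbers $1/(2\sigma)<\mu'<\mu''<\ell_*$.

The dual semidefinite program is strictly feasible, as one sees by taking a small $\lambda$ in the interior of $K$. Hence
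\[
f_{\rm SDP}=\sup_{\lambda\in K}\ \inf_{x\in\R^n}\{f(x)+\lambda^TF(x)\}.
\]
The infimum is finite only if $I+\sigma A(\lambda)\succeq0$. We claim that, with high probability, this forces $\norm\lambda\le\mu'$.

Choose $\varepsilon_0>0$ with $2-2\varepsilon_0=1/(\sigma\mu')$. For a fixed unit vector $\omega$, the quantity $\tr(A(\omega)+(2-\varepsilon_0)I)^-$ is $\sqrt2$-Lipschitz in the underlying standard Gaussians. By the semicircle law its mean is at least $cn$. So it vanishes with probability at most $e^{-cn^2}$. A net argument and \eqref{good} give $\lambda_{\min}(A(\omega))\le-2+2\varepsilon_0$ for all unit $\omega$, which proves the claim. Consequently
\[
f_{\rm SDP}\le\min_\Omega\,(f+\mu'P).
\]

Let $\bar x$ minimize $f+\mu''P$ over $\Omega$. Step~1 of Lemma~\ref{le:growth} associates with $\bar x$ a critical tuple with $q\ge q_0$, $p=P(\bar x)$ and $\nu\ge1/\mu''$. If $\rho\le\varepsilon$, then Proposition~\ref{pr:land}(a) gives $\nu=1/\ell_*+O(\varepsilon)$, which is a contradiction for small $\varepsilon$. Hence $P(\bar x)\ge\varepsilon\sqrt{q_0}$, and
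\[
f_{\rm SDP}\le f(\bar x)+\mu''P(\bar x)-(\mu''-\mu')P(\bar x)\le f(x^*)-(\mu''-\mu')\varepsilon\sqrt{q_0}.\qedhere
\]
\end{proof}

\subsection{Separate and joint convexification}
We say that a DC decomposition \emph{dominates the spectral one} if each $v_j$ minus its spectral counterpart is convex. This includes the spectral decomposition itself and the choice of a multiple of $\norm x^2$ for $v_j$. The alternative is to use one curvature term for all the constraints, as in the prox-linear method \cite{DL}:
\begin{equation}\label{joint}
x^{k+1}:=\arg\min_{x\in\Omega}\Bigl\{f(x)+\mu\norm{\Pi(F(x^k)+J(x^k)(x-x^k))}+\tfrac{\Lambda_0}2\norm{x-x^k}^2\Bigr\}.
\end{equation}

\begin{theorem}\label{th:lower}
Assume \eqref{regime} and \eqref{radius}. With high probability the following statements hold.
\begin{itemize}
\item[(i)] Run Algorithm~\ref{alg} from $x^0=0$, with any decomposition dominating the spectral one and any nondecreasing penalties $\mu_k>0$. Then $\norm{x^k-x^*}\ge\frac12\sqrt{q_*}$ for all $k\le c\sqrt n$.
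\item[(ii)] Fix $\mu\ge R/(1-\alpha)$ and a sufficiently large constant $\Lambda_0$. Then iteration \eqref{joint} satisfies $\norm{x^k-x^*}\le Ce^{-ck}$ for every $x^0\in\Omega$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Write $\sigma\tilde A_j$ for the Hessian of $g_j$, and let $\omega(x):=[g(x)]_+/P(x)$. The weights $\omega_j(0)$ depend only on $F(0)$, and their sum is at least $c\sqrt n$ with high probability. At most one of the two weights of an equation is nonzero. So, given $F(0)$, the matrix
\[
H:=\sum_j\omega_j(0)\tilde A_j^-
\]
is a sum of independent terms. By orthogonal invariance and the semicircle law, $\E\tilde A_j^-\succeq cI$. The map $A\mapsto A^-$ is $1$-Lipschitz in the Frobenius norm. Hence, for a unit vector $d$, the form $d^THd$ is $\sqrt{2/n}$-Lipschitz in the underlying standard Gaussians. A net argument shows that $H$ is within $C$ of its conditional mean with high probability. Thus $H\succeq c\sqrt n\,I$.

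Let $0<\vartheta<\frac14\sqrt{q_*}$ be a small constant, let $\norm x\le\vartheta$, and put $d=x-x^k$. Then
\[
D_j(x)\ge D_j':=\tfrac\sigma2d^T\tilde A_j^-d,\qquad \norm{D'}\le C\sqrt n\norm d^2,\qquad \norm{\omega(x)-\omega(0)}\le C\vartheta .
\]
Therefore, if $\vartheta$ is small enough,
\[
\norm{[g(x)+D(x)]_+}\ge\omega(x)^T(g(x)+D')\ge P(x)+c\sqrt n\norm d^2 .
\]

Let $N$ be the first index with $\norm{x^N}>\vartheta$; if there is none, we are done. Replace $x^N$ by a point of norm $\vartheta$ on the segment $[x^{N-1},x^N]$. By convexity of the models, $M_k(x^{k+1})\le M_k(x^k)$ still holds for all $k<N$. Thus
\[
P(x^{k+1})+c\sqrt n\norm{x^{k+1}-x^k}^2\le P(x^k)+\frac{f(x^k)-f(x^{k+1})}{\mu_k}.
\]
The last terms have a nonpositive sum, because $f\ge0$, $f(x^0)=0$ and $\mu_k$ is nondecreasing. Hence $\sum_{k<N}\norm{x^{k+1}-x^k}^2\le C/\sqrt n$. The Cauchy--Schwarz inequality gives $\vartheta^2\le CN/\sqrt n$. Since $\norm{x^*}\ge\frac34\sqrt{q_*}$ with high probability, (i) follows.

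(ii) By \eqref{good}, the linearization error of $F$ has norm at most $C\norm{x-x^k}^2$. For large $\Lambda_0$, the model in \eqref{joint} therefore lies between $\Phi$ and $\Phi+\Lambda_0\norm{\cdot-x^k}^2$. Apply Lemma~\ref{le:rate} with $\Lambda=2\Lambda_0$, and then \eqref{PL}.
\end{proof}

\begin{remark}
The factor $\sqrt n$ comes from lost cancellation. The true curvature $A(\lambda)$ has size $\norm\lambda$. The curvature $\sum_j\lambda_j\tilde A_j^-$ added by separate convexification has size $\norm\lambda_1$.
\end{remark}

\section{Conclusion}
For Gaussian quadratic programs with linearly many indefinite constraints and $\sigma<\sigma_c$, the exact Euclidean penalty function has a single stationary point in a fixed ball and satisfies a dimension-free gradient inequality. Full-step SCP is therefore a global method for these problems, including many on which semidefinite relaxation fails. With the usual DC decompositions its iteration count is of order $\sqrt n$, and joint convexification removes this factor. We have not treated the $\ell_1$ penalty from strongly infeasible starting points, non-Gaussian data, or the range $\sigma\ge\sigma_c$.

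\end{document}
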